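# Folding kinetics under detailed balance: extinction times and maximal sites decide whether the reaction coordinate is a birth-death chain

Claude

*Autonomous unpublished manuscript*

**Keywords:** extinction times, hidden conformations, detailed balance, lumpability, Gauss quadrature

## Abstract

Zhou and Fok model the number of unfolded domains of a protein as a birth-death chain, and infer its rates from the extinction time $T$ and maximal site $H$ of each excursion. We ask whether the same two numbers can show that the model is true. We let the protein move on any finite network of hidden conformations, assuming detailed balance, a single folded conformation, and a reaction coordinate in $\{0,\dots,N\}$ that changes by at most one per jump. Among all such networks with a given law of $T$, the birth-death chain unfolds furthest, conditionally on every value of $T$. Conversely, every law of $H$ without gaps whose tail lies strictly below this bound occurs. The observed trace is Markov if and only if the $3N$ numbers $\mathbb E[T^j;H\le n]$, $j=0,1,2$, are those of a birth-death chain. When the relaxation rates of the network and the rates of the chain lie in $[1/K,K]$, agreement within $\delta$ puts the laws of the whole excursion traces within $C\delta$ in total variation. The constant depends on $N$ and $K$ but not on the number of conformations.

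## 1. Introduction

A force-clamp experiment on a protein with $N$ domains records the number of unfolded domains as a function of time. Zhou and Fok [1] cut this trace into excursions from the folded state and keep two numbers from each: its duration $T$ and the largest value $H$ that it reaches. Assuming that the trace is a birth-death chain, they recover the rates from $\Pi^{(n)}=\mathbb P(H\le n)$ and $M^{(n)}=\mathbb E[T\mid H\le n]$.

The assumption is strong. Many conformations have the same number of unfolded domains, and a function of a Markov chain is seldom Markov. A successful fit proves nothing, since every birth-death chain has the same $\Pi^{(n)}$ and $M^{(n)}$ as some non-Markov trace (example 2). We therefore ask two questions. Which maximal sites are compatible with a given extinction time distribution, if nothing is known about the conformations? And can $T$ and $H$ certify that the trace is Markov?

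One might expect the second answer to be no. The Markov property concerns the order of events within an excursion, which $(T,H)$ does not record. For driven systems the answer is indeed no (example 3).

Under detailed balance, and for the networks defined in section 2, the answer is yes. The law of $T$ imposes an explicit upper bound on $H$ (theorem 1). Apart from boundary cases, this is the only constraint linking the two marginal laws (theorem 2). The mean of $H$ attains its bound exactly when the trace is Markov (corollary 1). There is also a certificate that needs no exponential fitting: one second moment per level, added to the data of [1], controls the law of the entire trace (theorem 3).

### 1.1. Tests of the Markov property: existing methods

Classical criteria for a function of a Markov chain to be Markov are conditions on the hidden generator [2, 3]. Single-molecule tests use the trace instead, through splitting probabilities [4] or transition-path probabilities [5, 6]. Hänggi and Talkner [7] measure memory through the second moment of a first-passage time, and mean passage times are known to be reproduced by a rate model even when memory is present [8]. These tests serve to reject a Markov description. We know of no earlier proof that finitely many such statistics imply one, for hidden networks of unbounded size.

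Detailed balance forces equilibrium dwell times to be mixtures of exponentials [9]. Fiusa and co-authors [10] recently derived another necessary condition for detailed balance from the duration of an excursion and a counting observable. Theorem 1 gives a necessary condition involving only the separate laws of $T$ and $H$.

Our tools are classical. The correspondence between spectral measures and birth-death chains is due to Karlin and McGregor [11]; see [12] for Jacobi matrices attached to general reversible chains. The sign of the error in Gauss quadrature is standard [13]. The closest precedent for our extremal statement is in graph theory. Fiol and Garriga [14] bound the weight of a ball by polynomials of the local spectrum, and characterize pseudo-distance-regularity by equality. Theorem 1 and part (c) of corollary 1 are in that spirit. To our knowledge the bound at each fixed duration, its converse, and the moment certificate are new.

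## 2. Governing equations for the hidden network

A *network with $N$ levels* is an irreducible Markov chain $X$ on a finite set $\Omega$, with rates $q(x,y)$, together with a surjection $\ell:\Omega\to\{0,\dots,N\}$, such that:

- level $0$ consists of one state $o$;
- $|\ell(x)-\ell(y)|\le1$ whenever $q(x,y)>0$;
- there are weights $\pi>0$ for which the conductances $c(x,y)=\pi(x)q(x,y)$ are symmetric.

The *trace* is $\ell(X_t)$, with $X_0=o$. An excursion begins when $X$ leaves $o$ and ends when it returns. It has duration $T$ and maximal level $H$. Excursions are independent and identically distributed. Every value $H=n$ with $1\le n\le N$ has positive probability, because a path from $o$ to its first state at level $n$ can be retraced.

Normalize $\pi$ so that $\sum_xc(o,x)=1$, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega\setminus\{o\},\pi)$. With the convention $v(o)=0$, put

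$$(Av)(x)=\sum_yq(x,y)\,(v(x)-v(y)),\qquad k(x)=q(x,o).\tag{2.1}$$

The operator $A$ is self-adjoint and positive definite, and we call its eigenvalues the *relaxation rates*. We have $A1=k$ and $\langle1,k\rangle=1$. An excursion starts at $x$ with probability $\pi(x)k(x)$.

Let $V_n$ be the space of functions supported on levels $1,\dots,n$, and let $A_n$ be the compression of $A$ to $V_n$. The density of $T$ on the event $\{H\le n\}$ and its Laplace transform are

$$w_n(t)=\langle k,e^{-tA_n}k\rangle,\qquad \hat w_n(s)=\langle k,(s+A_n)^{-1}k\rangle.\tag{2.2}$$

We write

$$m_{n,j}=\mathbb E[T^j;H\le n]=(-1)^j\hat w_n^{(j)}(0).\tag{2.3}$$

The data of [1] are thus $m_{n,0}=\Pi^{(n)}$ and $m_{n,1}=\Pi^{(n)}M^{(n)}$.

Minimizing $\langle1-u,A(1-u)\rangle=1-2\langle k,u\rangle+\langle u,A_nu\rangle$ over $u\in V_n$ gives $1-\hat w_n(0)$. This is the Dirichlet principle:

$$\mathbb P(H>n)=\min\Big\{\sum_{\{x,y\}}c(x,y)(v(x)-v(y))^2:\ v(o)=0,\ v=1\text{ on }\{\ell>n\}\Big\}.\tag{2.4}$$

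### 2.1. The birth-death chain with a given extinction time

A birth-death chain $Y$ is a network with one state per level. Let its birth and death rates be $\lambda_n$ and $\mu_n$, with $\lambda_N=0$. In the basis $e_n$ of normalized indicators, $A$ is the Jacobi matrix $J$ with diagonal entries $a_n$ and off-diagonal entries $-b_n$, and $k=b_0e_1$, where

$$a_n=\lambda_n+\mu_n,\qquad b_n=\sqrt{\lambda_n\mu_{n+1}},\qquad b_0=\sqrt{\mu_1}.\tag{2.5}$$

We write $J_n$ for the leading $n\times n$ block of $J$.

For any network, the spectral theorem puts the density $w=w_N$ of $T$ in the form

$$w(t)=\int xe^{-tx}\,\nu(dx),\tag{2.6}$$

where $\nu$ is a probability measure with finitely many atoms in $(0,\infty)$. Let $r$ be the number of atoms. The following lemma is classical, and we include its short proof.

**Lemma 1.** *For each density (2.6), exactly one birth-death chain $Y^*$ has extinction density $w$. It has $r$ levels.*

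**Proof.** Let $b_0^2=\int x\,d\nu$. There is a unique Jacobi matrix $J$ with negative off-diagonal entries whose spectral measure at $e_1$ is $x\nu(dx)/b_0^2$, and it has size $r$ [13]. By (2.5), $J$ and $b_0$ determine the rates successively, which gives uniqueness.

Since $J$ is positive definite, irreducible and nonpositive off the diagonal, the vector $h=b_0J^{-1}e_1$ is positive. Also $h_1=1/b_0$. With $h_0=1$ and $\lambda_r=0$, the rates $\lambda_n=b_nh_{n+1}/h_n$ and $\mu_n=b_{n-1}h_{n-1}/h_n$ satisfy (2.5). ∎

We mark quantities belonging to $Y^*$ with an asterisk and set $\Lambda_n=\mathbb P(H^*>n)$.

For $Y^*$, the space $V_n$ is spanned by $k,Ak,\dots,A^{n-1}k$. The competitors in (2.4) are therefore the functions $p(A)1$ with $\deg p\le n$ and $p(0)=1$. Hence

$$\Lambda_n=\min\Big\{\int p^2\,d\nu:\ \deg p\le n,\ p(0)=1\Big\}.\tag{2.7}$$

This is the Christoffel function of $\nu$ at the origin. It depends only on $w(0),w'(0),\dots,w^{(2n-1)}(0)$. For instance, $\Lambda_1=1-w(0)^2/|w'(0)|$.

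## 3. Maximal sites compatible with an extinction time distribution

### 3.1. The upper bound

**Theorem 1.** (The birth-death chain unfolds furthest.) *Let a network with $N$ levels have extinction density (2.6). Then $N\le r$, and*

$$\mathbb P(H>n\mid T=t)\le\mathbb P(H^*>n\mid T^*=t)\qquad\text{for all }n\ge1,\ t>0.\tag{3.1}$$

*Consequently there is a coupling with $T=T^*$ and $H\le H^*$ almost surely, and $\mathbb P(H>n)\le\Lambda_n$ for every $n$.*

**Proof.** Fix $n\le\min(N,r)$. Since levels change by at most one, $A^ik\in V_{i+1}$, so $A_n^ik=A^ik$ for $i\le n-1$. By self-adjointness,

$$\langle k,A_n^ik\rangle=\langle k,A^ik\rangle=(-1)^iw^{(i)}(0),\qquad 0\le i\le2n-1.$$

The same holds for $Y^*$. Thus the spectral measures $\sigma_n$ and $\sigma_n^*$ of $A_n$ and $J_n^*$ at $k$ have equal moments up to order $2n-1$. The measure $\sigma_n^*$ has $n$ atoms $x_1,\dots,x_n$.

Let $p$ be the polynomial of degree at most $2n-1$ that matches $x\mapsto e^{-tx}$ and its first derivative at these atoms. By the Hermite remainder formula, for each real $x$ there is a real $\zeta$ with

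$$e^{-tx}-p(x)=\frac{t^{2n}e^{-t\zeta}}{(2n)!}\prod_{i=1}^n(x-x_i)^2\ge0.$$

Therefore

$$w_n(t)\ge\int p\,d\sigma_n=\int p\,d\sigma_n^*=w_n^*(t).\tag{3.2}$$

If $r<N$, then (3.2) with $n=r$ gives $\mathbb P(H\le r)=1$, which is false. So $N\le r$. Dividing (3.2) by $w(t)$ proves (3.1) for $n\le N$, and the case $n>N$ is trivial. For the coupling, draw $T=T^*$ and then use the conditional quantile coupling. ∎

### 3.2. The converse

The tail probabilities $\tau_n=\mathbb P(H>n)$ of a network must decrease strictly to $\tau_N=0$, and must satisfy $\tau_n\le\Lambda_n$. When these bounds are strict, nothing more is needed.

**Theorem 2.** (Realization.) *Let $w$ be any density (2.6), let $1\le N\le r$, and let*

$$\tau_1>\dots>\tau_{N-1}>\tau_N=0,\qquad\tau_n<\Lambda_n\quad(1\le n<N).$$

*Then some network with $N$ levels has extinction density $w$ and $\mathbb P(H>n)=\tau_n$ for $1\le n\le N$.*

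**Proof.** If $N=1$, take $Y^*$ and assign level $1$ to all its nonzero states. Now let $N\ge2$. Write $\pi_j^*$ for the weights of $Y^*$ and $c_j$ for the conductance of its edge $\{j-1,j\}$.

*Construction.* Fix $\gamma=(\gamma_2,\dots,\gamma_N)\in(0,\infty)^{N-1}$ and a small $\varepsilon>0$. Put $\theta_1=1-(N-1)\varepsilon$ and $\theta_2=\dots=\theta_N=\varepsilon$. The states are $o$, of weight $1$, and the pairs $(j,i)$ with $1\le j\le r$ and $1\le i\le N$. The pair $(j,i)$ has weight $\theta_i\pi_j^*$ and level $\min(i,j)$. There are two kinds of edges.

- *Tracks.* Join $(j-1,i)$ to $(j,i)$ with conductance $\theta_ic_j$, where $(0,i)$ means $o$.
- *Rungs.* For $2\le j\le N$, join $(j,1)$ to $(j,2)$ with conductance $\gamma_j$. For $2\le i<j\le N$, join $(j,i)$ to $(j,i+1)$ with conductance $1/\varepsilon$.

This is a network with $N$ levels. Rungs do not change $j$, and the rates along every track are those of $Y^*$. So during an excursion the coordinate $j$ is the chain $Y^*$, and $T$ has density $w$ for all $\gamma$ and $\varepsilon$.

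*The limit $\varepsilon\to0$.* Let $G_n^\varepsilon(\gamma)=\mathbb P(H>n)$, and define

$$G_n(\gamma)=\min_{v:\,v_0=0}\Big[\sum_{j=1}^rc_j(v_j-v_{j-1})^2+\sum_{j=n+1}^N\gamma_j(1-v_j)^2\Big].\tag{3.3}$$

By the maximum principle, the minimizer takes values in $[0,1)$. We claim that $G_n^\varepsilon\to G_n$ locally uniformly in $\gamma$, for $1\le n<N$.

For the upper bound, use this minimizer in (2.4). Give $(j,i)$ the value $v_j$ if $i=1$ or $j\le n$, and the value $1$ otherwise. Its energy is at most $G_n+O(\varepsilon)$.

For the lower bound, discard the edges of tracks $2,\dots,N$. For $n<j\le N$, the rungs from $(j,1)$ to $(j,n+1)$ have series conductance $(\gamma_j^{-1}+(n-1)\varepsilon)^{-1}$, and $(j,n+1)$ has level $n+1$. Hence $G_n^\varepsilon\ge(1-O(\varepsilon))G_n$, which proves the claim.

*Solving for $\gamma$.* The function $G_n$ is smooth, depends only on $\gamma_{n+1},\dots,\gamma_N$, and satisfies

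$$\partial G_n/\partial\gamma_{n+1}=(1-v_{n+1})^2>0.$$

As $\gamma_{n+1}$ runs from $0$ to $\infty$, it increases from $G_{n+1}$ to $\Lambda_n$, where $G_N=0$. Since $\tau_{n+1}<\tau_n<\Lambda_n$, we can solve $G_n=\tau_n$ successively for $n=N-1,\dots,1$.

The Jacobian of $G=(G_1,\dots,G_{N-1})$ is triangular and nonsingular. So $G$ has a continuous inverse $\Gamma$ on a small closed ball about $\tau=(\tau_1,\dots,\tau_{N-1})$. For small $\varepsilon$, the continuous map

$$\tau'\mapsto\tau+\tau'-G^\varepsilon(\Gamma(\tau'))$$

sends this ball into itself. By Brouwer's theorem it has a fixed point, at which $G^\varepsilon(\Gamma(\tau'))=\tau$. ∎

## 4. Certifying the birth-death model

The bound (2.7) involves derivatives of $w$ at $t=0$, which are hard to measure. We now show that low moments suffice to certify the model.

Throughout this section, $X$ is a network with $N$ levels and relaxation rates in $[1/K,K]$, where $K\ge1$. This holds, for example, if every state other than $o$ has total exit rate at most $K/2$ and mean folding time at most $K$. We compare $X$ with a birth-death chain $Y$ that has $N$ levels and rates $\lambda_1,\dots,\lambda_{N-1},\mu_1,\dots,\mu_N$ in $[1/K,K]$. Set

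$$\delta=\max_{1\le n\le N}\ \max_{j=0,1,2}\ |m_{n,j}-m_{n,j}^Y|.\tag{4.1}$$

All constants, including those in $O(\cdot)$, depend only on $N$ and $K$. After enlarging $K$ by an amount depending only on $N$ and $K$, we may assume that the eigenvalues of the Jacobi matrix $J$ of $Y$, and the numbers $b_0,\dots,b_{N-1}$, also lie in $[1/K,K]$.

### 4.1. From moments to rates

Let $P_n$ be the projection onto level $n$. Write $A=D-B$, where $D=\sum_nP_nAP_n$. The matrix $B$ holds the rates of the jumps between adjacent positive levels, so it is entrywise nonnegative.

Define unit vectors $\phi_n$ on level $n$ and numbers $\beta_n\ge0$ by

$$\beta_0\phi_1=k,\qquad\beta_n\phi_{n+1}=P_{n+1}B\phi_n\quad(1\le n<N).$$

If $\beta_n=0$, choose $\phi_{n+1}$ arbitrarily. With $\alpha_n=\langle\phi_n,A\phi_n\rangle$, we have

$$A\phi_n=-\beta_{n-1}\phi_{n-1}+\alpha_n\phi_n-\beta_n\phi_{n+1}+\xi_n,\tag{4.2}$$

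where terms containing $\phi_0$ or $\phi_{N+1}$ are omitted. The remainder $\xi_n$ is orthogonal to every $\phi_i$ and is supported on levels $n-1$ and $n$. Put $\rho_n=\|\xi_n\|$.

**Lemma 2.** *For $1\le n\le N$,*

$$|\alpha_n-a_n|+|\beta_{n-1}-b_{n-1}|+\rho_n^2\le C\delta.\tag{4.3}$$

**Proof.** Since $\|A\|\le K$ and $\beta_0^2=\langle1,A^21\rangle\le K$, the left side is bounded. We may therefore assume that $\delta$ is smaller than a constant of our choice. We use induction on $n$. Assume (4.3) for all smaller indices, and put

$$\eta=\delta+\sqrt\delta\,\rho_n=O(\sqrt\delta).$$

We work on the complex disc $|s|\le1/(2K)$. There, every compression $E$ of $A$ or $J$ satisfies $\|(s+E)^{-1}\|\le2K$.

*Step 1: eliminating the hidden directions.* Let $U$ be the orthogonal complement of $\phi_1,\dots,\phi_n$ in $V_n$, and let $A'$ be the compression of $A$ to $U$. The vectors $\xi_1,\dots,\xi_n$ lie in $U$. The Schur complement formula gives

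$$\hat w_n(s)=\beta_0^2\,[S(s)^{-1}]_{11},\qquad S(s)=s+\tilde J-\Sigma(s),\qquad\|S(s)^{-1}\|\le2K.$$

Here $\tilde J$ is the $n\times n$ tridiagonal matrix with entries $\alpha_i$ and $-\beta_i$, and

$$\Sigma_{ij}(s)=\langle\xi_i,(s+A')^{-1}\xi_j\rangle.$$

Since $|\Sigma_{ij}|\le2K\rho_i\rho_j$, all entries of $\Sigma$ except $\Sigma_{nn}$ are $O(\eta)$. Define

$$d(s)=s+\alpha_n-\Sigma_{nn}(s),\qquad g(s)=\frac{\beta_{n-1}^2}{d(s)},\qquad g^Y(s)=\frac{b_{n-1}^2}{s+a_n}.$$

The number $1/d(s)$ is the diagonal entry at $\phi_n$ of the resolvent of the compression of $A$ to $\mathbb R\phi_n\oplus U$. Hence $1/(2K)\le|d(s)|\le C$.

*Step 2: isolating the last level.* We claim that, uniformly on the disc,

$$g-g^Y=\Theta\cdot(\hat w_n-\hat w_n^Y)+O(\eta),\tag{4.4}$$

where $\Theta$ is analytic and $O(1)$. For $n=1$ this holds with $\Theta=1$, because $\hat w_1=g$ and $\hat w_1^Y=g^Y$.

For $n\ge2$, form $\tilde S(s)$ from $s+J_n$ by replacing the last diagonal entry by $d(s)$ and the last off-diagonal pair by $-\beta_{n-1}$. The induction hypothesis gives $\|\tilde S-S\|=O(\eta)$ and $\beta_0=b_0+O(\delta)$. So $\tilde S$ is invertible, and

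$$\hat w_n=b_0^2[\tilde S^{-1}]_{11}+O(\eta).$$

Eliminate the last coordinate from $\tilde S$ and from $s+J_n$. Both become $s+J_{n-1}$ with its last diagonal entry reduced, by $g$ and by $g^Y$ respectively. The resolvent identity and Cramer's rule now give

$$\begin{aligned}[\tilde S^{-1}]_{11}-[(s+J_n)^{-1}]_{11}&=(g-g^Y)\,[\tilde S^{-1}]_{1,n-1}\,[(s+J_n)^{-1}]_{n-1,1}\\&=(g-g^Y)\,\frac{(b_1\cdots b_{n-2})^2\,d(s)\,(s+a_n)}{\det\tilde S\,\det(s+J_n)}.\end{aligned}$$

The last fraction is analytic and bounded away from zero. This proves (4.4).

*Step 3: using the second moment.* By (2.3), the Taylor coefficients of $\hat w_n-\hat w_n^Y$ of orders $0,1,2$ are $O(\delta)$. By (4.4) and Cauchy's estimates, those of $g-g^Y$ are $O(\eta)$. Since $g^Y(0)$ is bounded below, $\beta_{n-1}>0$ and the same bound holds for the coefficients of $1/g-1/g^Y$.

Put $u_j=\langle\xi_n,(A')^{-j}\xi_n\rangle$, so that $\Sigma_{nn}(s)=u_1-u_2s+u_3s^2-\cdots$. The function $1/g^Y$ is linear in $s$, so we obtain

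$$\frac{\alpha_n-u_1}{\beta_{n-1}^2}=\frac{a_n}{b_{n-1}^2}+O(\eta),\qquad\frac{1+u_2}{\beta_{n-1}^2}=\frac1{b_{n-1}^2}+O(\eta),\qquad\frac{u_3}{\beta_{n-1}^2}=O(\eta).\tag{4.5}$$

Now $u_3\ge K^{-3}\rho_n^2$ and $\beta_{n-1}\le K$. The third relation therefore gives $\rho_n^2\le C(\delta+\sqrt\delta\,\rho_n)$, whence $\rho_n^2=O(\delta)$. It follows that $\eta$, $u_1$ and $u_2$ are $O(\delta)$. The second relation gives $\beta_{n-1}=b_{n-1}+O(\delta)$, and the first gives $\alpha_n=a_n+O(\delta)$. ∎

### 4.2. From rates to traces

Lemma 2 bounds the remainders $\xi_n$ only by $\sqrt\delta$. They affect the trace at second order, however, so the final bound is linear.

**Theorem 3.** (Moment certificate.) *Let $X$ be a network with $N$ levels and relaxation rates in $[1/K,K]$. Let $Y$ be a birth-death chain with $N$ levels and rates in $[1/K,K]$. With $\delta$ as in (4.1), the laws of one excursion of $\ell(X)$ and one excursion of $Y$ satisfy*

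$$d_{\rm TV}\le C(N,K)\,\delta.\tag{4.6}$$

**Proof.** We may assume $\delta\le1$. An excursion trace is a list $\omega=(n_1,t_1;\dots;n_R,t_R)$ of levels and sojourn times, with $n_1=n_R=1$. Put $n_{R+1}=0$. In this proof, functions on level $0$ are identified with $\mathbb R$, and $\phi_0=1$.

*Path densities.* For adjacent levels $i\ge1$ and $j$, define

$$Z_{ij}(t)=e^{-tD}P_iBP_j\quad(j\ge1),\qquad Z_{10}(t)\phi_0=e^{-tD}k,\qquad z_{ij}(t)=b_{\min(i,j)}e^{-a_it}.$$

The operators $Z_{ij}(t)$ are entrywise nonnegative. Abbreviate $Z_l=Z_{n_ln_{l+1}}(t_l)$, and similarly for other quantities attached to the $l$th step. The densities of $\omega$ under $X$ and $Y$ are

$$F(\omega)=\beta_0\langle\phi_1,Z_1\cdots Z_R\phi_0\rangle,\qquad F^Y(\omega)=b_0\,z_1\cdots z_R.\tag{4.7}$$

*One-step errors.* We have $\|e^{-tD}\|\le e^{-t/K}$ and $(D-\alpha_i)\phi_i=P_i\xi_i\perp\phi_i$. Duhamel's formula gives

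$$e^{-tD}\phi_i-e^{-\alpha_it}\phi_i=-\int_0^te^{-\alpha_iu}e^{-(t-u)D}P_i\xi_i\,du.$$

This vector has norm at most $\rho_ite^{-t/K}$. Its component along $\phi_i$ is at most $\rho_i^2t^2e^{-t/K}$ in absolute value, because

$$\langle e^{-vD}\phi_i,P_i\xi_i\rangle=\langle e^{-vD}\phi_i-e^{-\alpha_iv}\phi_i,P_i\xi_i\rangle.$$

By (4.2), for adjacent $i,j\ge1$, the vector $P_iB\phi_j-\beta_{\min(i,j)}\phi_i$ is orthogonal to $\phi_i$ and has norm at most $\rho_j$. Also $k=\beta_0\phi_1$. Define

$$x_{ij}(t)=Z_{ij}(t)\phi_j-z_{ij}(t)\phi_i,\qquad y_{ij}(t)=Z_{ij}(t)^*\phi_i-z_{ij}(t)\phi_j.$$

These estimates and lemma 2 give

$$\int_0^\infty\big(\|x_{ij}\|+\|y_{ij}\|\big)\,dt=O(\sqrt\delta),\qquad\int_0^\infty|\langle\phi_i,x_{ij}\rangle|\,dt=O(\delta).\tag{4.8}$$

For the second bound with $j\ge1$, expand both factors of $\langle e^{-tD}\phi_i,P_iB\phi_j\rangle$. Each error has component $O(\delta)$ along $\phi_i$, and the product of the two errors is $O(\delta)$. For $j=0$, replace $P_iB\phi_j$ by $k$.

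*Telescoping.* Expand the product in (4.7) from the right, and then expand each resulting term from the left:

$$\begin{aligned}\langle\phi_1,Z_1\cdots Z_R\phi_0\rangle-z_1\cdots z_R&=\sum_lz_1\cdots z_{l-1}\,\langle\phi_{n_l},x_l\rangle\,z_{l+1}\cdots z_R\\&\quad+\sum_{l'<l}z_1\cdots z_{l'-1}\,\langle y_{l'},Z_{l'+1}\cdots Z_{l-1}x_l\rangle\,z_{l+1}\cdots z_R.\end{aligned}\tag{4.9}$$

Take absolute values, and bound the last inner product by $\langle|y_{l'}|,Z_{l'+1}\cdots Z_{l-1}|x_l|\rangle$. Now sum over all level sequences and integrate over all sojourn times. The marked steps cut a path into pieces, which can be summed separately.

- Products of the $Z$'s from level $i$ to level $j$ sum to
$$P_i\sum_{h\ge0}(D^{-1}B)^hP_j=P_iA^{-1}DP_j,$$
whose norm is at most $K^2$. The series converges because extinction is certain.
- Products of the $z$'s from level $i$ to level $j$ sum to $(J^{-1})_{ij}a_j$ if $j\ge1$, and to $(J^{-1})_{i1}b_0$ if $j=0$. Both are at most $K^2$.

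Each marked step has fewer than $2N$ possible pairs of levels. By (4.8), the first sum in (4.9) contributes $O(\delta)$ and the second contributes $O(\sqrt\delta\cdot\sqrt\delta)$. Since $\beta_0=b_0+O(\delta)$ and $F^Y$ has total mass one, $\int|F-F^Y|=O(\delta)$. ∎

The exact version needs no bounds on the rates.

**Corollary 1.** *For any network with $N$ levels, the following are equivalent.*

*(a) The trace is a time-homogeneous Markov chain, and hence a birth-death chain.*

*(b) Some birth-death chain has the same marginal law of $T$ and the same marginal law of $H$.*

*(c) The mean maximal site attains its upper bound: $\mathbb EH=1+\sum_{n=1}^{r-1}\Lambda_n$.*

*(d) Some birth-death chain with $N$ levels has the same $m_{n,j}$ for $1\le n\le N$ and $j=0,1,2$.*

**Proof.** Clearly (a) implies (b). The chain in (b) is $Y^*$ by lemma 1, so (b) implies (c).

Statement (c) says that $\mathbb EH=\mathbb EH^*$. In the coupling of theorem 1, this forces $(T,H)=(T^*,H^*)$ almost surely, which gives $r=N$ and (d).

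Given (d), apply theorem 3 with $\delta=0$ and $K$ large enough. The excursion laws coincide. Excursions are independent and separated by independent exponential sojourns at $o$, so (a) follows. ∎

### 4.3. Algorithm details

By [1, theorem 1], the numbers $m_{n,0}$ and $m_{n,1}$ of a birth-death chain determine its rates, and algorithm 1 of [1] computes them. With exact moments, corollary 1 therefore gives the following decision procedure.

**Algorithm 1.** Deciding whether the trace of a network is Markov.

1. Apply the algorithm of [1] to $\Pi^{(n)}=m_{n,0}$ and $M^{(n)}=m_{n,1}/m_{n,0}$.
2. If it does not return a birth-death chain $Y$ reproducing these data, answer *no*.
3. Compute $m^Y_{n,2}=2\mu_1[J_n^{-3}]_{11}$. Answer *yes* if $m_{n,2}=m_{n,2}^Y$ for every $n$, and *no* otherwise.

Suppose instead that we observe $L$ excursions of a network as in theorem 3. Let $\hat\delta(Y)$ be (4.1) computed with empirical moments. By (2.6), $\mathbb ET^4\le24K^4$. Chebyshev's inequality then shows that, with probability at least $1-\kappa$,

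$$d_{\rm TV}\le C(N,K)\Big(\hat\delta(Y)+\sqrt{72NK^4/(\kappa L)}\Big)\tag{4.10}$$

for all chains $Y$ with $N$ levels and rates in $[1/K,K]$ simultaneously. In particular, $Y$ may be fitted to the same sample.

## 5. Examples

All values below are exact.

**Example 1.** *Two unequal domains.* Let two independent domains fold and unfold, the first at rate $1$ in both directions and the second at rate $2$. Every conformation has exit rate $3$, so every sojourn time is exactly exponential.

We find $\Pi^{(1)}=5/9$, $M^{(1)}=1/3$ and $\mathbb ET=1$. The method of [1] returns the admissible rates $\mu_1=5/3$, $\lambda_1=4/3$, $\mu_2=2$. This chain has $\mathbb ET^2=12/5$, whereas the true value is $22/9$, so algorithm 1 rejects it.

The chain $Y^*$ has three levels, with $\mu^*=(5/3,\,12/5,\,3)$ and $\lambda^*=(4/3,\,3/5)$. Thus $\mathbb P(H>1)=\Lambda_1=4/9$, while $\mathbb P(H>2)=0<\Lambda_2=4/29$. Criterion (c) also detects the memory.

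**Example 2.** *Second moments are needed.* Take any birth-death chain. Move half the weight of state $N$ to a new state at level $N$, joined only to the old one, and keep all other conductances.

The densities $w_n$ with $n<N$ do not change. Neither do $m_{N,0}=1$ and $m_{N,1}=\langle1,1\rangle$. So $3N-1$ of the $3N$ numbers are unchanged, and the method of [1] returns the original chain. Yet a sojourn at level $N$ is now a proper mixture of two exponentials.

**Example 3.** *Detailed balance is needed.* Take states $x,x'$ at level $1$ and $y$ at level $2$. Give rate $1$ to the jumps $o\to x$, $o\to x'$, $x\to y$, $y\to x$ and $y\to x'$, and rate $2$ to $x'\to o$.

An excursion visits level $2$ exactly $j$ times with probability $2^{-j-1}$. Given $j$, its duration is a sum of $j$ exponentials of rate $1$ and $j+1$ of rate $2$, all independent. The same is true of the birth-death chain with $\lambda_1=\mu_1=\mu_2=1$, so the entire joint laws of $(T,H)$ agree. But the trace is not Markov, since its sojourns at level $1$ are not exponential.

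**Example 4.** *An upper bound on the rates is needed in (4.6).* Let $N\ge2$. Attach to state $2$ of a birth-death chain a new state at level $1$, with weight $\varepsilon$ and conductance $1$.

This inserts sojourns of mean $\varepsilon$ without changing $H$, so $\delta\to0$ as $\varepsilon\to0$. The probability of a sojourn shorter than $\sqrt\varepsilon$ stays bounded below for the network and tends to zero for the chain. Hence $d_{\rm TV}$ does not tend to zero.

## 6. Conclusions

For the networks of section 2, the two statistics used in [1] to fit a birth-death model can also verify it. The birth-death chain maximizes the maximal site for a given extinction time law, and every strictly smaller tail without gaps occurs. One second moment per level decides whether the trace is Markov. Under two-sided bounds on the rates, the same moments control the total variation error linearly, however many conformations are hidden.

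Two questions remain open. Theorem 2 does not say which laws of $H$ occur when some, but not all, of the bounds $\mathbb P(H>n)\le\Lambda_n$ are equalities. Also, our constant $C(N,K)$ comes from an induction over levels and grows rapidly with $N$, and we have not determined its true order.
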